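# Kruskal's Theorem without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kruskal's theorem identifies $r$ latent classes from three conditionally independent views whose Kruskal ranks sum to at least $2r+2$. If the views remain dependent within each class, the rank-one terms become block terms, for which Kruskal-type theorems have been available only for special shapes or structures. We prove the theorem for arbitrary view subspaces and generic within-class dependence. It holds for every block shape except $2\times2\times2$, where it is false. We then show that dependence lowers the threshold. For sufficiently large blocks, the Kruskal ranks need only sum to $r+3$, and this is sharp. When the number of views exceeds a constant multiple of $\log r$, one binary nuisance variable per view already gives the sharp threshold. For four views we also give a polynomial-time recovery algorithm.

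## 1 Introduction

Identifiability proofs for multi-view mixtures and hidden Markov models commonly rest on the theorem of Kruskal (1977); see Allman et al. (2009). That theorem extends to many views (Sidiropoulos & Bro, 2000), and its inequality is sharp (Derksen, 2013). It has since been made robust (Bhaskara et al., 2014), generalized to ranks of subsets (Lovitz & Petrov, 2021), and made algorithmic (Sivan, 2026). All these results concern rank-one terms, that is, views that are independent given the class.

This independence often fails. Three diagnostic tests run on one specimen share the quality of the specimen, which may itself depend on the disease. Each class then contributes a tensor of low multilinear rank, called a *block term*. The question is whether Kruskal's condition still identifies the classes.

Earlier answers restrict the dependence. De Lathauwer (2008) introduced block term decompositions. For terms of shape $(L,M,N)$, his Kruskal-type theorem assumes generic cores and $N>L+M-2$, which excludes every nontrivial cube. Other results assume fully independent factor subspaces (De Lathauwer, 2008), generic subspaces (Yang, 2014), shape $(1,L,L)$ (Domanov & De Lathauwer, 2020), or alternating terms (Taveira Blomenhofer & Lovitz, 2026). Graphical approaches retain some conditional independences (Anandkumar et al., 2012; Lee & Gu, 2026). To our knowledge, the question has remained open for three equally complex views with general dependence.

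Theorem 1 answers it for every shape. Theorem 2 shows that sufficiently rich dependence needs only about half of Kruskal's bound, and Proposition 3 shows that this is optimal. For three views of Kruskal rank $k$ and blocks of shape $(L,L,L)$, the guarantees are:

| Dependence rank | Identifiable number of classes | Source |
|---|---|---|
| $L=1$ | $r\le 3k/2-1$, sharp | Kruskal; Derksen |
| $L\ge3$ | $r\le\max\{3/2,\ 2-L^{-1/2}\}\,k-1$ | Theorem 1 |
| $L>3r^2k^3$ | $r\le 3k-3$, sharp | Theorem 2, Proposition 3 |

## 2 Problem Setting

A latent class $i\in[r]$, with $r\ge2$, is drawn together with nuisance variables $s=(s_1,\dots,s_m)$, where $s_t\in[L_t]$. Their joint probability $G_i(s)$ is unrestricted. Given $(i,s)$, the views are independent and view $t$ has law $f_{t,i,s_t}$. The observed law is
$$
T=\sum_{i=1}^rT_i,\qquad T_i=\sum_sG_i(s)\,f_{1,i,s_1}\otimes\cdots\otimes f_{m,i,s_m}.
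$$
The views may be discrete or continuous. Let $V_t$ be the space of signed measures for view $t$. We take $E_{t,i}=\operatorname{span}\{f_{t,i,1},\dots,f_{t,i,L_t}\}$ to have dimension $L_t$, the *dependence rank*. Conditional independence is the case where every $L_t=1$.

Only the linear structure matters below. Fix arbitrary $L_t$-dimensional subspaces $E_{t,i}$ of real or complex vector spaces $V_t$. Let $\mathcal T$ be the space of tuples $\mathbf T=(T_1,\dots,T_r)$ with $T_i\in\bigotimes_tE_{t,i}$.

**Definition 1 (Kruskal rank).** The Kruskal rank $k_t$ is the largest $k\le r$ such that any $k$ of the subspaces $E_{t,1},\dots,E_{t,r}$ are independent, meaning that their sum is direct.

**Definition 2 (Identifiability).** A *competitor* of $\mathbf T$ is a decomposition $T=\sum_{j=1}^rT'_j$ with $T'_j\in\bigotimes_tE'_{t,j}$ and $\dim E'_{t,j}\le L_t$. The tuple $\mathbf T$ is *identifiable* if every competitor is a permutation of it.

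Competitors may use any subspaces. They need not satisfy any Kruskal rank, positivity or genericity condition.

**Remark on genericity.** A property holds for *generic* $\mathbf T$ if it holds outside the zero set of a nonzero polynomial on $\mathcal T$. Identifiability is invariant under scaling. Generic identifiability therefore implies identifiability for almost every probability table $G$, with the emission laws fixed and worst-case. Some exceptional tables are unavoidable, since diagonal blocks can exchange their rank-one summands.

## 3 Identifiability Results

For three views, write $A_i,B_i,C_i$ for the subspaces and $k_A,k_B,k_C$ for their Kruskal ranks. Order the views so that the dimensions satisfy $L\le M\le N$. Put $A_I=\sum_{i\in I}A_i$. For $u\in V_A^*$, the *slice* $T(u)\in V_B\otimes V_C$ is the contraction of $T$ with $u$.

### 3.1 Identifiability at Every Dependence Rank

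Set
$$
a=k_A-1,\qquad \rho=r-a,\qquad \kappa=\min(k_B,k_C),\qquad \delta=\kappa-\rho .
$$

**Assumption 1.** The shape $(L,M,N)$ is not $(2,2,2)$, and one of the following holds:

- (i) $k_A+k_B+k_C\ge2r+2$;
- (ii) $\delta\ge1$ and $\delta^2MN>\kappa aL$.

> **Assumption intuition.** Condition (i) is Kruskal's inequality. Condition (ii) trades Kruskal rank for block size. For equal ranks and cubic blocks, it holds when $r\le(2-L^{-1/2})k-1$.

The main step describes the large spaces of low-rank slices.

**Proposition 1.** Suppose Assumption 1 holds, with $M\ge2$ in case (i). For generic $\mathbf T$ the following is true. Let $H\subset V_A$ have dimension $aL$. Suppose there are subspaces $B',C'$ of dimensions at most $\rho M,\rho N$ such that $T(u)\in B'\otimes C'$ for all $u\in H^\perp$. Then $H=A_I$ for some $I$ of size $a$.

**Theorem 1.** Under Assumption 1, generic $\mathbf T$ is identifiable.

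The excluded shape is a true exception. An open set of $2\times2\times2$ tensors are sums of two rank-one tensors, and two such blocks can exchange a summand.

> **Insight.** Annihilating $a$ blocks of a competitor leaves slices of rank at most $\rho M$. Proposition 1 says that this can happen only by annihilating $a$ true blocks.

**Proof sketch.** Generic bases turn blocks of Kruskal rank $k_B$ into vectors of Kruskal rank at least $k_BM$. This bounds the dimension of the set of accidentally low-rank slices. The bound is strict except for cubes, where we classify and exclude the equality case. The full proof is in Appendix B.2.

### 3.2 The Sharp Threshold

**Assumption 2.** Each Kruskal rank is at least 2, and
$$
k_A+k_B+k_C\ge r+3,\qquad LM>3r^2k_Ak_Bk_C\,N .
$$

**Proposition 2.** Suppose Assumption 2 holds. Let $1\le a_t\le k_t-1$ and $a_1+a_2+a_3=r$. For generic $\mathbf T$ the following is true. If $\dim H_t=a_tL_t$ and $T$ vanishes on $H_1^\perp\times H_2^\perp\times H_3^\perp$, then $H_t=E_{t,I_t}$ for a partition $(I_1,I_2,I_3)$ of $[r]$ with $|I_t|=a_t$.

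**Theorem 2.** Under Assumption 2, generic $\mathbf T$ is identifiable.

The next result gives the matching lower bound for any number of views.

**Proposition 3.** Let $2\le k_t\le r$, $d=\sum_t(k_t-1)$ and $D=\prod_tL_t$. If $(d+1-r)D<r$, there are emission laws with these Kruskal ranks for which almost every probability table $G$ is not identifiable.

For three views, the hypothesis holds for every block size when $k_A+k_B+k_C\le r+2$. It also shows that the block size must grow with $r$ to attain the threshold $r+3$.

> **Insight.** A cubic block has $L^3$ free entries, whereas moving a subspace supplies a number of parameters quadratic in $L$. Large blocks therefore cannot be refitted by moving the subspaces.

**Proof sketch.** We group the triples $(H_1,H_2,H_3)$ by the dimensions of their intersections with the true blocks. Every spurious group has fewer parameters than the number of conditions it imposes on a single block. The proofs are in Appendices B.3 and B.4.

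### 3.3 Many Views

**Corollary 1.** Consider $m\ge4$ views with common dependence rank $L$ and all $k_t\ge2$. Generic $\mathbf T$ is identifiable if either

- (a) $\sum_t(k_t-1)\ge2r-1$, or
- (b) $\sum_t(k_t-1)\ge r$ and $L^{m-4}>27r^{15}$.

Suppose, for example, that every $k_t=2$. With conditional independence, $2r-1$ views are necessary and sufficient for worst-case emissions. For every $L\ge2$ and $r\ge120$, Corollary 1 and Proposition 3 show that the answer is exactly $r$ views.

## 4 Approach

**Estimation.** On finite alphabets, consider tuples $\mathbf T'$ of nonnegative terms that obey the dimension bounds and have total mass one. They form a compact semialgebraic set. If $\mathbf T$ is identifiable, the Łojasiewicz inequality (F7 below) gives $C,\theta>0$, depending on $\mathbf T$, such that
$$
\min_\pi\sum_j\|T'_j-T_{\pi(j)}\|_1\le C\,\Big\|\sum_jT'_j-T\Big\|_1^\theta .
$$
Suppose $n$ samples come from a law within $\varepsilon$ of $T$ in $\ell_1$. The minimum-distance estimator then has error $O_P((\varepsilon+n^{-1/2})^\theta)$.

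**Computation.** With four views, recovery can be efficient at the threshold of Corollary 1(a). The procedure combines the linearization idea of De Lathauwer (2006) with an algebra decomposition as in Garg et al. (2020).

1. Flatten $T$ along views $12\,|\,34$ and let $W\subset V_1\otimes V_2$ be its column space.
2. Compute the space $W^+$ of tensors in $V_1\otimes W$ that are symmetric in their two $V_1$ factors.
3. Compute the center of the algebra $\mathcal A=\{P\in\operatorname{End}W:(\mathrm{Id}\otimes P)W^+\subset W^+\}$.
4. Apply the spectral projectors of a random central element to $T$.

**Proposition 4.** Consider four finite-dimensional views with common dependence rank $L$, $k_1+k_2\ge r+2$ and $k_3+k_4\ge r+1$. If each flattened $T_i$ has rank $L^2$, the procedure returns $T_1,\dots,T_r$ with probability one. It uses polynomially many exact arithmetic operations and one eigendecomposition.

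## References

- Allman, Matias, Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Anandkumar, Hsu, Huang, Kakade (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.
- Bhaskara, Charikar, Vijayaraghavan (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT.*
- De Lathauwer (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.*
- De Lathauwer (2008). Decompositions of a higher-order tensor in block terms, Parts I and II. *SIAM J. Matrix Anal. Appl.*
- Derksen (2013). Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.*
- Domanov, De Lathauwer (2020). On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms. *SIAM J. Matrix Anal. Appl.*
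- Garg, Kayal, Saha (2020). Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS.*
- Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Lee, Gu (2026). Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.
- Lovitz, Petrov (2021). A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.
- Rado (1942). A theorem on independence relations. *Quart. J. Math.*
- Sidiropoulos, Bro (2000). On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics.*
- Sivan (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.
- Taveira Blomenhofer, Lovitz (2026). Border rank = rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
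- Yang (2014). On partial and generic uniqueness of block term tensor decompositions. *Ann. Univ. Ferrara.*

## A Notation and Reductions

Primes denote competitors, a set used as a subscript denotes a sum of subspaces, and $H^\perp$ is the annihilator of $H$.

We prove Theorems 1 and 2 over $\mathbb C$. This covers the real case, because real competitors complexify and a nonzero polynomial cannot vanish at all real points.

We may also take $V_t=E_{t,[r]}\oplus\mathbb C^{rL_t}$. Indeed, the span of the true and competing subspaces embeds in this space by a map fixing $E_{t,[r]}$. The same applies to the subspaces in Propositions 1 and 2. Hence $\dim V_t\le2rL_t$.

## B Proofs

### B.1 Previous Results

We use the following standard facts.

- **(F1)** If $\mathcal I\subset P\times\mathcal T$ is constructible, its fiber over generic $\mathbf T$ has dimension at most $\dim\mathcal I-\dim\mathcal T$. The fiber is empty if this number is negative.
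- **(F2)** If $Z$ is an irreducible closed cone and $\mathcal E$ is a linear subspace, then $\dim(Z\cap\mathcal E)\ge\dim\mathcal E-\operatorname{codim}Z$.
- **(F3)** The $M\times N$ matrices of rank at most $n$ form an irreducible variety of codimension $(M-n)(N-n)$. At a matrix of rank $n$ with column space $B^0$ and row space $C^0$, its tangent space is the kernel of the map to $(\mathbb C^M/B^0)\otimes(\mathbb C^N/C^0)$.
- **(F4)** (Sylvester.) If $P,Q$ each have $w$ columns, then $\operatorname{rank}PQ^\top\ge\operatorname{rank}P+\operatorname{rank}Q-w$.
- **(F5)** (Rado, 1942.) A finite list of subspaces has linearly independent representatives if, for all $p$, every $p$ of them span dimension at least $p$.
- **(F6)** (Kruskal, 1977.) A sum of $r$ nonzero rank-one tensors whose three Kruskal ranks sum to at least $2r+2$ has no other decomposition into at most $r$ rank-one terms.
- **(F7)** (Łojasiewicz.) Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g=0$ implies $f=0$, then $|f|\le C|g|^\theta$ for some $C,\theta>0$.

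Lemmas 1 and 3 are block forms of arguments of Sidiropoulos & Bro (2000) and Kruskal (1977). Related block versions appear in De Lathauwer (2008).

**Lemma 1.** The subspaces $A_i\otimes B_i$ have Kruskal rank at least $\min(r,k_A+k_B-1)$.

*Proof.* Take that many indices and single out one, $i$. Split the others into sets $P,Q$ with $|P|<k_A$ and $|Q|<k_B$. The map to $(V_A/A_P)\otimes(V_B/B_Q)$ kills their blocks and is injective on block $i$. ∎

**Lemma 2.** Choose $n_i\le M$ generic vectors in each $B_i$. If $\sum_in_i\le k_BM$, all the chosen vectors are independent. The analogous statement holds in each view.

*Proof.* List $B_i$ with multiplicity $n_i$. A sublist involving $q$ distinct blocks has at most $\min(q,k_B)M$ entries and spans at least that dimension. Apply (F5) and the openness of independence. ∎

**Lemma 3.** Let $1\le a<k_A$ and $\dim A'_j\le L$. Suppose the spaces $A'_J$ with $|J|=a$ are pairwise distinct, and each is a sum of $a$ true blocks. Then the $A'_j$ are a permutation of the $A_i$.

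*Proof.* The case $a=1$ is immediate. We show that the hypothesis passes from $a\ge2$ to $a-1$.

Let $|K|=a-1$. Then $\dim A'_K=(a-1)L$, because adding one block gives dimension $aL$. Any two of the $r-a+1$ spaces $A'_{K\cup\{j\}}$ together contain at least $a+1$ true blocks. Their sum has dimension at least $(a+1)L$, so their intersection is exactly $A'_K$.

If $A'_K$ contains $h$ true blocks, it follows that $h+(r-a+1)(a-h)\le r$. Since $r>a$, this gives $h\ge a-1$. Thus $A'_K$ is a sum of $a-1$ true blocks.

Finally, suppose $A'_K=A'_{K'}$ and $j\in K'\setminus K$. Then $A'_{K\cup\{j\}}$ has dimension less than $aL$, a contradiction. ∎

### B.2 Proof of Proposition 1 and Theorem 1

If $M=1$ in case (i), all true and competing terms have rank at most one, and Theorem 1 follows from (F6). We therefore assume $M\ge2$ in case (i).

Condition (i) reads $k_B+k_C\ge r+\rho+1$. In both cases we thus have $1\le\rho<\kappa$ and $a\ge1$. Case (ii) excludes the shape $(1,1,1)$, because $\delta\le\min(a,\kappa)$. Every remaining cube has $L\ge3$.

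For $S\subset[r]$ of size $s>\rho$, let $\mathcal D_S$ be the space of tuples $D=(D_i)_{i\in S}$ with $D_i\in B_i\otimes C_i$. Define the cone
$$
Z_S=\Big\{D\in\mathcal D_S:\ \operatorname{rank}\sum_{i\in S}D_i\le\rho M\Big\}.
$$

**Lemma 4.** Every irreducible component $Z$ of $Z_S$ has codimension greater than $(s-\rho)L$, unless $L=M=N$ and
$$
Z=Z^F:=\{D:\det D_i=0\text{ for all }i\in F\}
$$
for some $F\subset S$ with $|F|=(s-\rho)L$.

*Proof.* For integers $0\le n_i\le M$ summing to $\rho M$, put
$$
W_n=\{D:\operatorname{rank}D_i\le n_i\text{ for all }i\},\qquad d_i=M-n_i,\qquad \bar n=\sum_i d_i=(s-\rho)M .
$$
By (F3),
$$
\operatorname{codim}W_n=\sum_id_i(d_i+N-M)\ge\bar n. \tag{1}
$$
Equality holds only if $M=N$ and every $d_i\le1$. So the conclusion holds for any component of the form $W_n$. If $s\le\kappa$, ranks add across blocks and every component has this form. Assume from now on that $s>\kappa$.

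*Case (ii).* Take $S'\subset S$ of size $\kappa$ and view $\mathcal D_{S'}$ as a subspace of $\mathcal D_S$. By (F2), $\operatorname{codim}Z$ is at least the codimension of $Z_{S'}$ in $\mathcal D_{S'}$. On $S'$ we have $\sum d_i=\delta M$. Also $d_i+N-M\ge d_iN/M$. By (1) and Cauchy–Schwarz,
$$
\operatorname{codim}Z\ge\delta^2MN/\kappa>aL\ge(s-\rho)L .
$$

*Case (i), Step 1: a linear section.* Choose generic $b_{i,l}\in B_i$ and $c_{i,l}\in C_i$ for $l\le M$. Let $\mathcal E\subset\mathcal D_S$ be the $sM$-dimensional span of the tensors $b_{i,l}\otimes c_{i,l}$. By Lemma 2 and (F4), a combination with $w>\rho M$ nonzero coefficients has rank at least
$$
\min(w,k_BM)+\min(w,k_CM)-w\ \ge\ \min\{w,\ \kappa M,\ (k_B+k_C-r)M\}\ >\ \rho M .
$$
Thus $Z_S\cap\mathcal E$ is the union of the coordinate subspaces of dimension $\rho M$. By (F2), $\operatorname{codim}Z\ge\bar n$. We are done unless equality holds, so assume it does.

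Then $Z$ contains one of these coordinate subspaces. Containment is a closed condition on $(b,c)$, and there are finitely many coordinate patterns. One pattern therefore works for every $(b,c)$. Hence $W_n\subset Z$ for some $n$. It remains to show that $\operatorname{codim}W_n=\bar n$, which forces $Z=W_n$.

*Step 2: the tangent space.* Consider the point $D_i=\sum_{l\le n_i}b_{i,l}\otimes c_{i,l}$. Its sum has rank $\rho M$. Call its column and row spaces $B^0$ and $C^0$. By (F3), $\operatorname{codim}Z$ is at least the rank of the summation map
$$
\psi:\mathcal D_S\to(V_B/B^0)\otimes(V_C/C^0).
$$
Let $(\bar b_f,\bar c_f)$ be the images of the $\bar n$ unused pairs, and set
$$
p=\min(k_B-\rho,\ s-\rho)M,\qquad q=\min(k_C-\rho,\ s-\rho)M .
$$
By Lemma 2, any $p$ of the $\bar b_f$ are independent, as are any $q$ of the $\bar c_f$. Condition (i) and $M\ge2$ give $p,q\ge2$ and $p+q\ge\bar n+2$. By Lemma 1, the $\bar n$ tensors $\bar b_f\otimes\bar c_f$ are independent.

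Suppose (1) is strict. Then one of two cases occurs.

- Some block has two unused indices $e,e'$. Put $c^*=\bar c_{e'}$.
- We have $N>M$. Take any unused index $e$, and let $c^*$ be the image of one more generic vector from the block $C_i$ containing $c_e$. By Lemma 2, any $q$ vectors among $c^*$ and the $\bar c_f$ are still independent.

In both cases $\bar b_e\otimes c^*$ lies in the image of $\psi$. Partition the unused indices into $P,Q$ with $|P|<p$, $|Q|<q$ and $e\in Q$. In the first case also require $e'\in P$.

Choose a functional $\beta$ that kills $\bar b_f$ for $f\in P$ but not $\bar b_e$. Choose $\gamma$ that kills $\bar c_f$ for $f\in Q$ but not $c^*$. Then $\beta\otimes\gamma$ kills every $\bar b_f\otimes\bar c_f$ but not $\bar b_e\otimes c^*$. So $\operatorname{rank}\psi>\bar n$, contradicting $\operatorname{codim}Z=\bar n$. ∎

The next lemma will exclude the components $Z^F$.

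**Lemma 5.** Let $g\ge2$, $L\ge3$ and $|F|=(g-1)L$. Let $p_i:U\to\mathbb C^L$, $i\in F$, be linear maps, any $g$ of which are jointly surjective. For generic $u\in U$, the subspace
$$
\Phi(u)=\{u'\in U:\ p_iu'\in\mathbb C\,p_iu\text{ for all }i\in F\}
$$
has codimension at least $gL-1$.

*Proof.* When all $p_iu\ne0$, the codimension is the rank of $u'\mapsto(p_iu\wedge p_iu')_i$. It suffices to find one such $u$ where this rank is at least $gL-1$. Restricting to a generic subspace, we may assume that $\dim U=gL$ and any $g$ of the maps are jointly bijective. Identify $U$ with its image in $(\mathbb C^L)^F$. An element that vanishes on $g$ blocks is then zero.

Let $\lambda\in\mathbb C^F$ act by scaling the blocks, and let $R(\lambda)$ be the codimension in $U$ of $\{u\in U:\lambda u\in U\}$. Fix $1\le h\le g-1$.

Suppose $\lambda$ vanishes on a set $Q$ and is nowhere zero on a set $P$, both of size $h$. Since $|F|\ge2g-1$, there is a set $O$ of $g-h$ further blocks. Let $u$ vanish on $O$ and satisfy $\lambda u\in U$. Then $\lambda u$ vanishes on $O\cup Q$, so $\lambda u=0$. Hence $u$ vanishes on $O\cup P$, so $u=0$. The elements vanishing on $O$ form a space of dimension $hL$, and therefore $R(\lambda)\ge hL$.

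Now take the $\lambda$ that vanish on $h$ fixed indices and lie, on the remaining indices, in a Reed–Solomon code of minimum distance $h$. They form a subspace of dimension $|F|-2h+1$ that meets the closed cone $\{R<hL\}$ only at zero. By (F2),
$$
\dim\{\lambda:R(\lambda)<hL\}\le2h-1 .
$$

Consider the variety of pairs $(u,\lambda)$ with $u,\lambda u\in U$. Its part with $(h-1)L\le R(\lambda)<hL$ has dimension at most
$$
gL-(h-1)L+2h-1\le gL+1 .
$$
Its part with $R(\lambda)\ge(g-1)L$ has dimension at most $L+|F|=gL$. The fiber over a generic $u$ is therefore a linear space of dimension at most one. It consists of the constant vectors $\lambda$, so $\Phi(u)=\mathbb Cu$. ∎

**Proof of Proposition 1.** Let $X=H^\perp$, $S=\{i:A_i\not\subset H\}$ and $s=|S|$. The space $H$ contains at most $a$ true blocks, so $s\ge\rho$. If $s=\rho$ we are done. Suppose $s>\rho$.

*Step 1: reduction to cubes.* Put $U=(A_{[r]\setminus S})^\perp$. Then $X\subset U$ has codimension $aL-(r-s)L=(s-\rho)L$. Let $U^\circ$ consist of the $u\in U$ that are nonzero on every $A_i$ with $i\in S$. It meets $X$ in a dense open set.

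For each $u\in U^\circ$, the linear map $\mathbf T\mapsto D(u)=(T_i(u))_{i\in S}$ is onto $\mathcal D_S$. By (F1), for fixed constructible $Y\subset U^\circ$ and $Z\subset\mathcal D_S$, generic $\mathbf T$ satisfies
$$
\operatorname{codim}Y+\operatorname{codim}Z>(s-\rho)L\ \Longrightarrow\ \dim\{u\in Y:D(u)\in Z\}<\dim X. \tag{2}
$$
We use (2) for finitely many triples $(S,Y,Z)$, none depending on $\mathbf T$ or $H$.

By hypothesis $D(X)\subset Z_S$, so $D(X)$ lies in one component. By Lemma 4 and (2), we must have $L=M=N\ge3$, and the component is some $Z^F$.

*Step 2: $X$ restricts to a line on each block in $F$.* On a dense open subset of $Z^F$, the sum $\sum D_i$ has rank $\rho L$, its column space contains no $B_i$ with $i\in F$, and its row space contains no $C_i$ with $i\in F$. This subset is nonempty by Lemma 2, since $\rho L+1\le\kappa L$. By (2), it contains $D(u)$ for generic $u\in X$.

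For such $u$, the column space of $T(u)$ equals $B'$, by dimension. It also equals the sum of the column spaces of the $T_i(u)$, whose ranks total at most $\rho L$. For $i\in F$, the column space of $T_i(u)$ therefore lies in the fixed proper subspace $B'\cap B_i$ of $B_i$. The same holds for rows. By linearity there are nonzero $v\in B_i^*$ and $w\in C_i^*$ with
$$
T_i(u,v,\cdot)=0\quad\text{and}\quad T_i(u,\cdot,w)=0\qquad\text{for all }u\in X .
$$
Triples consisting of a plane in $A_i^*$ and lines $[v],[w]$ have $4L-6$ parameters. For each triple, these equations impose $4L-2$ independent linear conditions on $T_i$. By (F1), generic $T_i$ admits no such triple. Thus $X$ restricts to a line in $A_i^*$ for every $i\in F$.

*Step 3: contradiction.* Apply Lemma 5 to the restriction maps $U\to A_i^*$, $i\in F$, with $g=s-\rho+1$. Since $g=k_A-(r-s)$, any $g$ of them are jointly surjective. Let $Y$ be the exceptional set of that lemma. As $\operatorname{codim}Z^F=(s-\rho)L$, statement (2) gives some $u\in X\cap U^\circ$ outside $Y$. Step 2 gives $X\subset\Phi(u)$. But $X$ has codimension $(g-1)L<gL-1$ in $U$, a contradiction. ∎

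**Proof of Theorem 1.** Take a competitor and a set $J$ of size $a$. Every $H\supset A'_J$ of dimension $aL$ satisfies the hypothesis of Proposition 1, with $B'=B'_{J^c}$ and $C'=C'_{J^c}$. If $\dim A'_J<aL$, there would be infinitely many such $H$, whereas there are finitely many $A_I$. Hence $A'_J=A_I$ for some $I$ of size $a$.

Since $a<k_A$, the space $A_I^\perp$ restricts onto $A_i^*$ for each $i\notin I$. For generic $\mathbf T$ and generic $u\in A_I^\perp$, each of these slices $T_i(u)$ has rank $M$. As $\rho<\kappa$, the column space of $T(u)$ is $B_{I^c}$, of dimension $\rho M$.

Two consequences follow. First, $B'_{J^c}=B_{I^c}$. Second, $A'_J$ contains no further competing block, since otherwise $T(u)$ would have rank at most $(\rho-1)M$. The spaces $A'_J$ are therefore distinct. By Lemma 3, after relabeling, $A'_i=A_i$ for all $i$.

Now $B'_K=B_K$ for every $K$ of size $\rho$. Fix $i$ and a set of $\rho+1$ indices containing it. Intersecting over its $\rho$-subsets that contain $i$ gives $B'_i\subset B_i$.

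Thus $T_i-T'_i\in A_i\otimes B_i\otimes V_C$, and these differences sum to zero. Since $k_A+k_B\ge r+2$, Lemma 1 shows that each difference vanishes. ∎

### B.3 Proof of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Define
$$
x_{t,i}=1-\frac{\dim(H_t\cap E_{t,i})}{L_t}.
$$
The restriction of $H_t^\perp$ to $E_{t,i}$ has dimension $x_{t,i}L_t$. There are finitely many arrays $x$, so we may fix one. Let $I_t$ consist of $a_t$ indices with the smallest $x_{t,i}$, and put
$$
\alpha=\max_t\max_{i\in I_t}x_{t,i},\qquad K=k_1k_2k_3 .
$$
Any $a_t+1$ blocks are independent and $\dim H_t=a_tL_t$, so their values $x_{t,i}$ sum to at least one. Consequently
$$
x_{t,i}\ge1/k_t\qquad\text{for }i\notin I_t. \tag{3}
$$

*Parameters.* The space $H_t$ is determined by its intersections with the blocks in $I_t$ and by its image modulo their direct sum. Each intersection has at most $\alpha L_t^2$ parameters. The image has dimension at most $a_t\alpha L_t$, in a space of dimension at most $2rL_t$. The triples with array $x$ therefore form a set of dimension at most
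$$
\sum_t(2r+1)a_t\alpha L_t^2\le3r^2\alpha N^2. \tag{4}
$$

*Conditions.* For a fixed triple, vanishing of $T$ is a linear condition on $\mathbf T$. Varying $T_i$ alone shows that its codimension is at least $x_{1,i}x_{2,i}x_{3,i}LMN$, for every $i$.

If some $i$ lies in none of the $I_t$, then (3) makes this codimension at least $LMN/K$. Otherwise the $I_t$ partition $[r]$, since their sizes sum to $r$. If moreover $\alpha>0$, an index attaining $\alpha$ lies outside the other two sets, and the codimension is at least $\alpha LMN/K$.

In both situations Assumption 2 makes the codimension strictly larger than (4). By (F1), neither occurs for generic $\mathbf T$. So the $I_t$ partition $[r]$ and $\alpha=0$, which means $H_t=E_{t,I_t}$. ∎

**Proof of Theorem 2.** For $r=2$, Theorem 1 applies through case (i). For $r\ge3$, choose $a_t$ as in Proposition 2.

Take a competitor and a partition $(J_1,J_2,J_3)$ of $[r]$ with $|J_t|=a_t$. Every competing term vanishes on the product of the annihilators of the $E'_{t,J_t}$. As in the proof of Theorem 1, none of these spaces can have dimension below $a_tL_t$, since it would have infinitely many enlargements. Hence $E'_{t,J_t}=E_{t,I_t}$ for a partition $(I_1,I_2,I_3)$.

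Suppose $E'_{t,J_t}$ contains $E'_{t,j}$ for some $j\in J_{t'}$ with $t'\ne t$. The vanishing then persists after removing $j$ from $J_{t'}$. This gives a space of deficient dimension, which was just excluded. The spaces $E'_{t,J}$ with $|J|=a_t$ are therefore distinct. Lemma 3 yields permutations $\pi_t$ with $E'_{t,j}=E_{t,\pi_t(j)}$.

For $j\ne j'$ and $t\ne t'$, choose a partition with $j\in J_t$ and $j'\in J_{t'}$. The sets $I_t=\pi_t(J_t)$ are disjoint, so $\pi_t(j)\ne\pi_{t'}(j')$. This forces $\pi_1=\pi_2=\pi_3$.

After relabeling, $T_i-T'_i\in A_i\otimes B_i\otimes C_i$. These $r$ spaces are independent by two applications of Lemma 1. Hence $T'_i=T_i$. ∎

### B.4 Proof of Proposition 3 and Corollary 1

**Proof of Proposition 3.** We extend the classical binomial mixture example. Take distinct $z_1,\dots,z_r\in(0,1)$. In class $i$, let view $t$ report $s_t$ together with an independent $\mathrm{Binomial}(k_t-1,z_i)$ variable. By the Vandermonde determinant, its Kruskal rank is $k_t$.

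The observed law depends on $(z,G)$ only through the tables $\sum_iz_i^eG_i$ for $0\le e\le d$. This is a polynomial map from $r+rD$ coordinates to $(d+1)D<r+rD$ coordinates. Its Jacobian attains its maximal rank almost everywhere. At each such point with $G$ positive, the constant rank theorem gives a curve of positive parameters with the same observed law.

Each term $T_i$ determines $(z_i,G_i)$, so the curve supplies infinitely many competitors. By Fubini's theorem and scaling, some fixed $z$ has this property for almost every probability table. ∎

**Proof of Corollary 1.** Merging views preserves $\mathcal T$ and turns competitors into competitors. By Lemma 1, a merged view has $k-1$ at least the sum of the values $k_t-1$ of its parts, capped at $r-1$.

(a) While at least four views remain, merge the two with the smallest Kruskal ranks, as in Sidiropoulos & Bro (2000). If the cap is not exceeded, $\sum(k_t-1)$ does not decrease. If it is exceeded, the merged view contributes $r-1$, and each of two other views contributes at least $r/2$. The inequality is preserved in both cases. The final shape is not $(2,2,2)$, so Theorem 1 applies.

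(b) Form three groups of nearly equal size. The merged Kruskal ranks are at least 2 and sum to at least $r+3$, whether or not a cap is reached. The product of the three block dimensions, divided by the square of the largest, is
$$
L^{m-2\lceil m/3\rceil}\ge L^{(m-4)/3}>3r^5 .
$$
Kruskal ranks are at most $r$, so Assumption 2 holds. ∎

### B.5 Proof of Proposition 4

Write $A_i=E_{1,i}$, $B_i=E_{2,i}$ and $W_i=A_i\otimes B_i$. Both $k_1$ and $k_2$ are at least 2. Lemma 1 and the rank hypothesis give $W=\bigoplus_iW_i$.

We first show that $W^+=\bigoplus_i\operatorname{Sym}^2(A_i)\otimes B_i$. The inclusion $\supset$ is clear. For the converse, write $X\in W^+$ as $\sum_iX_i$ with $X_i\in V_1\otimes W_i$. Fix $i$, and split the other indices into $K,K'$ with $|K'|=k_2-1$. Then $|K|=r-k_2\le k_1-2$.

Quotient both $V_1$ factors by $A_K$, and $V_2$ by $B_{K'}$. This kills every $X_l$ with $l\ne i$ and is injective on $A_i$ and $B_i$. The image of $X_i$ is symmetric, so $X_i\in(A_i+A_K)\otimes W_i$. Let $K$ range over the subsets of this size in a fixed set of $|K|+1$ indices other than $i$. Intersecting gives $X_i\in A_i\otimes W_i$. By injectivity, $X_i$ is itself symmetric.

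Now let $P\in\mathcal A$, $x\in A_i$ and $y\in B_i$. Then $x\otimes P(x\otimes y)\in W^+$. Since $A_i\cap A_l=0$ for $l\ne i$, we get $P(x\otimes y)\in W_i$. Symmetry then gives $P(x\otimes y)\in x\otimes B_i$. By linearity in $x$, the restriction of $P$ to $W_i$ is $\mathrm{Id}\otimes Q_i$ for some $Q_i\in\operatorname{End}B_i$. Every such map lies in $\mathcal A$.

Thus $\mathcal A\cong\bigoplus_i\operatorname{End}B_i$, and its center is spanned by the projectors onto the $W_i$. A Gaussian random central element has distinct eigenvalues on these spaces with probability one. Applying its spectral projectors to $T$ returns the terms $T_i$. Steps 1–3 solve linear systems of polynomial size. ∎

## C Conclusion & Limitations

Kruskal's condition identifies latent classes under generic within-class dependence for every block shape except $(2,2,2)$. With large blocks or many views, the exact threshold falls from $\sum_t(k_t-1)\ge2r-1$ to $\sum_t(k_t-1)\ge r$.

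The results assume that the dependence ranks are known and shared by the classes. For three views with fixed $L$ and growing $r$, a gap remains between Theorem 1 and Proposition 3. The stability constants in Section 4 are not explicit, and we do not give an efficient algorithm for three views or at the lower threshold.
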